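\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\He}{\mathit{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\LARGE \bf A Square-Root Law for LMI-Based Output-Feedback Control of Switched Linear Systems subject to Actuator Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the performance lost by convex synthesis for average dwell-time (ADT) switched linear systems with saturating actuators. The linear matrix inequalities (LMIs) of Wu and Yuan are compared with all causal output-feedback controllers, including nonlinear and infinite-dimensional ones. The plant has order $n$, stabilizable and detectable subsystems, noise on every measurement, and no feedthrough from disturbance to controlled output or from control to measurement. Suppose that some controller keeps the state bounded and achieves $\cL_2$ gain $\gamma$ for small initial states and disturbances of $\cL_2$ norm up to $s$. We prove that, for suitable dwell-time parameters, the LMIs are then feasible with gain $c_0\gamma$ and disturbance level $s/(c_0\sqrt n)$, where $c_0$ is an absolute constant. The order $\sqrt n$ is optimal, already for one subsystem with one input. The dwell-time parameters are compared under an exponentially weighted specification. If only the actuators switch, the decay rate is preserved and the jump factor grows by at most $c_0n^2$. For general plants the LMIs obey no such bound. The bound is restored, at disturbance level $s/(c_0n)$, by a linear controller whose observer gain follows a Riccati equation with resets. The main tool is a new inequality for Hankel operators of finite rank.
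\end{abstract}

\section{Introduction}

Switching and actuator saturation occur together in many control systems, and the usual design tools for both rest on quadratic Lyapunov functions. These tools are popular because they lead to convex programs. They give sufficient conditions only. When a design fails, the designer cannot tell whether the specification is impossible or the method is inadequate.

For switched linear systems, multiple Lyapunov functions that decay at rate $\lambda_0$ and grow by at most a factor $\mu$ at switches prove stability for average dwell times above $\ln(\mu)/\lambda_0$ \cite{HesM,Lib}. They also yield weighted $\cL_2$-gain bounds \cite{Zhai}. Controller-state resets make the corresponding output-feedback problem convex \cite{YuaW}.

For exponentially unstable plants with bounded inputs, only regional results are possible \cite{HuL}. A standard objective is to tolerate all disturbances of a given energy with a small $\cL_2$ gain. It has been treated by matrix inequalities in many forms \cite{NguJ,HuTZ,WuZL,Dai}. Recently, Wu and Yuan \cite{WuY} combined resets with a deadzone loop and obtained LMIs for saturated ADT switched plants. Their conditions have four parameters: $\lambda_0$, $\mu$, the gain $\gamma$ and the disturbance level $s$.

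Much less is known in the converse direction. Della Rossa and Tanwani \cite{DelT} characterized a jump-dependent stability bound by multiple Lyapunov norms, which need not be quadratic. In discrete time, John's theorem bounds the conservatism of quadratic stability and gain analysis, but it costs a factor $\sqrt n$ at every time step \cite{AndS,Phi}. Without input constraints, nonlinear controllers do not improve the optimal $\cL_2$ gain of a linear plant \cite{KhaP}, whereas they can improve the peak-to-peak gain \cite{Sto}. Saturation under energy-bounded disturbances leads to an energy-to-peak problem, whose solution among \emph{linear} controllers is classical \cite{Rot}. None of these results bounds the advantage of a nonlinear output-feedback controller in that problem.

The objective of this paper is to prove such a bound, in the form of a converse to the synthesis conditions of \cite{WuY}. We assume stabilizable and detectable subsystems, noise on every measurement, and no feedthrough from disturbance to controlled output or from control to measurement. The competing controller is arbitrary, except that it must also tolerate small initial states.

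There are three contributions. First, for suitable dwell-time parameters, the LMIs lose at most an absolute constant in $\gamma$ and a factor of order $\sqrt n$ in $s$. These losses do not depend on the plant data or on the numbers of inputs, outputs and subsystems. Second, the order $\sqrt n$ is sharp, both for the LMIs and for the class of all linear controllers. For a single subsystem, this determines the worst-case value of nonlinear control up to a constant. Third, under a specification weighted by $\lambda_0$ and $\mu$, we locate the remaining conservatism. If only the actuators switch, $\mu$ grows by at most a factor of order $n^2$. In general, constant observer gains can inflate $\mu$ without bound. A Riccati observer removes this defect, at the cost of a factor of order $n$ instead of $\sqrt n$ in $s$.

The central step is Lemma~\ref{lem:hankel}. Its proof adapts two ideas from function theory: the dyadic decomposition in Peller's description of nuclear Hankel operators \cite{Pel}, and Bourgain's analytic decompositions subordinate to a weight \cite{Bou}. Here the weight is matrix valued, and the decomposition is built from Wiener filters.

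The notation is as follows. We write $\He\{M\}=M+M^T$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. For $R\ge0$, $\cE(R)$ is the image of the unit ball under $R^{1/2}$. The $\cL_1$ and $\cL_2$ norms $\|\cdot\|_1$, $\|\cdot\|_2$ of matrix functions are formed with $\|\cdot\|_F$. The Fourier transform is $\hat g(\omega)=\int g(t)e^{-\mathrm{i}\omega t}dt$. Frequency integrals are taken against $d\omega/2\pi$, which is omitted. A function of time is causal if it vanishes for $t<0$.

Section~\ref{sec:pre} collects known facts. Section~\ref{sec:main} states and proves the converse theorem. Section~\ref{sec:ex} gives two examples that establish its limits, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

A switching signal $\sigma:[0,\infty)\to\{1,\dots,N_p\}$ is right-continuous and piecewise constant, with finitely many switches on bounded intervals. Let $N_\sigma(T,t)$ count its switches in $(t,T]$. The signal has average dwell time $\tau_a$ and chatter bound $N_0$ if $N_\sigma(T,t)\le N_0+(T-t)/\tau_a$ for all $T\ge t\ge 0$.

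The first lemma is the matrix form of the Yovits--Jackson bound on the error of a causal Wiener filter \cite{YovJ}. We include a proof of the version needed.

\begin{lemma}\label{lem:wiener}
Let $W(\omega)\ge0$ be a bounded measurable Hermitian matrix function such that $\tr W$ is integrable and $W(-\omega)=\overline{W(\omega)}$. Then some real causal matrix function $g\in\cL_2$ satisfies
\[
\|\hat g\|_2^2+\|W^{1/2}(I-\hat g)\|_2^2\le\int\ln\det(I+W).
\]
\end{lemma}

\begin{proof}
By spectral factorization \cite{WieM}, $I+W=O^*O$ on the imaginary axis, where $O$ and $O^{-1}$ are bounded and analytic in the right half-plane. Fix $y>0$ and multiply $O$ on the left by a constant unitary matrix so that $O(y)>0$. For $G=I-O^{-1}$ we have, on the axis,
\[
\|G\|_F^2+\|W^{1/2}O^{-1}\|_F^2=2\operatorname{Re}\tr G .
\]
The Poisson integral of this function at $y$ is $2\tr(I-O(y)^{-1})\le2\ln\det O(y)$. The last number is the Poisson integral of $\ln\det(I+W)$. With $m_y=y/(y+\mathrm{i}\omega)$, it follows that
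\[
\|m_yG\|_2^2+\|W^{1/2}m_yO^{-1}\|_2^2\le\int\ln\det(I+W).
\]
Take $\hat g=m_yG$. Then $I-\hat g=m_yO^{-1}+(1-m_y)I$, and $\|W^{1/2}(1-m_y)\|_2\to0$ as $y\to\infty$. So the infimum over causal $g$ obeys the bound. The functional is continuous, coercive and strictly convex. It therefore has a unique minimizer, which is real by the symmetry of $W$.
\end{proof}

\begin{lemma}[\cite{CalW}]\label{lem:kalman}
If $(A,C)$ is detectable and $Y(0)>0$, the solution of $\dot Y=AY+YA^T+BB^T-YC^TCY$ converges to a positive semidefinite equilibrium of this equation.
\end{lemma}

\section{Hybrid Control Synthesis}\label{sec:main}

\subsection{Problem Statement}

Consider the plant
\begin{equation}\label{plant}
\dot x=A_ix+B_{1,i}w+B_{2,i}v,\qquad z=C_{1,i}x+D_{12,i}v,\qquad y=C_{2,i}x+D_{21,i}w,
\end{equation}
where $i=\sigma(t)$, $x\in\mathbb{R}^n$, and $v\in\mathbb{R}^{n_u}$ is the applied input. With saturating actuators, $v=\mathrm{sat}(u)=u-\mathrm{dz}(u)$, and the $m$th limit is $\bar u_m>0$. The case $N_p=1$ is allowed. Fix $\lambda_0\ge0$ and $\mu\ge1$, put $\bar A_i=A_i+\frac{\lambda_0}{2}I$, and assume:
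\begin{description}
\item[(A1)] Each triple $(\bar A_i,B_{2,i},C_{2,i})$ is stabilizable and detectable.
\item[(A2)] Each $D_{21,i}$ has full row rank. As in \eqref{plant}, there is no feedthrough from $w$ to $z$ or from $v$ to $y$.
\end{description}
After rescaling $y$, we take $D_{21,i}D_{21,i}^T=I$.

The hybrid controllers of \cite{WuY} have state $x_k\in\mathbb{R}^n$ and the form
\begin{equation}\label{hybrid}
\begin{bmatrix}\dot x_k\\u\end{bmatrix}=
\begin{bmatrix}A_{k,i}&B_{k1,i}&B_{k2,i}\\C_{k1,i}&D_{k11,i}&D_{k12,i}\end{bmatrix}
\begin{bmatrix}x_k\\y\\\mathrm{dz}(u)\end{bmatrix},\qquad x_k^+=\Delta_{ij}x_k .
\end{equation}
Let $x_{cl}=(x,x_k)$ and $V_i=x_{cl}^TP_ix_{cl}$, and replace $\mathrm{dz}(u)$ by a free variable $p$. We say that \emph{the LMIs are feasible at $(\lambda_0,\mu,\gamma,s)$} if there are a controller \eqref{hybrid}, matrices $P_i>0$ with nonsingular off-diagonal blocks, diagonal matrices $U_i>0$ and matrices $H_i$ such that
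\begin{gather}
\dot V_i+\lambda_0V_i+\gamma^{-2}\|z\|^2-\|w\|^2+2p^TU_i^{-1}(u-H_ix_{cl}-p)<0,\label{WY1}\\
V_j(x_{cl}^+)\le\mu V_i(x_{cl}),\qquad (H_ix_{cl})_m^2\le\bar u_m^2s^{-2}V_i(x_{cl})\label{WY2}
\end{gather}
for all $i$, all $j\ne i$, all $m$ and all nonzero $(x_{cl},p,w)$. The congruence transformations in the proof of \cite[Theorem 1]{WuY} show that these conditions are equivalent to the LMIs of that theorem.

We compare them with every \emph{causal controller}. This is any rule that generates $v(t)$ from $y$ and $\sigma$ on $[0,t]$, and for which the closed loop has a unique solution on every interval $[0,t]$. The weight associated with the dwell-time parameters is
\[
\varpi(t)=e^{\lambda_0t}\mu^{-N_\sigma(t,0)} .
\]

\begin{definition}\label{def}
A causal controller \emph{attains} $(\lambda_0,\mu,\gamma,s)$ if there are $Q>0$ and $M<\infty$ with the following property. For every switching signal and all $x(0),w$ with
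\begin{equation}\label{budget}
x(0)^TQx(0)+\int_0^\infty\varpi\|w\|^2dt\le s^2,
\end{equation}
the closed loop satisfies
\[
\varpi v_m^2\le\bar u_m^2\ \text{ a.e.},\qquad \varpi\|x\|^2\le M,\qquad \int_0^\infty\varpi\|z\|^2dt\le\gamma^2s^2 .
\]
\end{definition}

For $\lambda_0=0$ and $\mu=1$ this is the plain saturated control problem: the input respects its limits, the state stays bounded, and $\|z\|_2\le\gamma s$. In general, Definition~\ref{def} is an input--output version of the jump-dependent bound in \cite{DelT}. The constants $Q$ and $M$ may be arbitrarily large, and our bounds do not depend on them.

\subsection{Converse Synthesis Condition}

For a symmetric matrix $Y$ and a scalar $\epsilon$, put $L_i(Y)=YC_{2,i}^T+B_{1,i}D_{21,i}^T$ and
\[
\Ric_{i,\epsilon}(Y)=\He\{\bar A_iY\}+B_{1,i}B_{1,i}^T+\epsilon YC_{1,i}^TC_{1,i}Y-L_i(Y)L_i(Y)^T .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let the plant \eqref{plant} satisfy {\rm(A1)--(A2)}, and let some causal controller attain $(\lambda_0,\mu,\gamma,s)$. Put $\gamma'=c_0\gamma$.
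\begin{enumerate}
\item[(a)] With $s'=s/(c_0\sqrt n)$, the LMIs are feasible at $(\lambda_0,\mu',\gamma',s')$ for some finite $\mu'$. For this part, Definition~\ref{def} need only hold for constant switching signals.
\item[(b)] If the subsystems differ only in $B_{2,i}$ and $D_{12,i}$, one can take $\mu'=c_0n^2\mu$ in {\rm(a)}.
\item[(c)] For arbitrary subsystems, with $\mu'=c_0n^2\mu$ and $s'=s/(c_0n)$, a linear controller of order $n$ with time-varying gains attains $(\lambda_0,\mu',\gamma',s')$.
\end{enumerate}
In each case, $(\lambda_0,\mu',\gamma',s')$ is attained by a linear controller of the following form.
\begin{itemize}
\item There are matrices $R_i>0$ and $F_i$, with rows $F_{i,m}$, such that
\begin{gather}
\He\{\bar A_iR_i+B_{2,i}F_i\}+B_{1,i}B_{1,i}^T+\gamma'^{-2}G_i^TG_i<0,\label{R1}\\
2F_{i,m}R_i^{-1}F_{i,m}^T\le\bar u_m^2/s'^2,\qquad 2R_i\le\mu'R_j ,\label{R2}
\end{gather}
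where $G_i=C_{1,i}R_i+D_{12,i}F_i$.
\item There is a matrix function $Y(t)$ such that
\begin{equation}\label{Ycond}
0<Y\le\tfrac12R_\sigma,\qquad \Xi:=\dot Y-\Ric_{\sigma,\gamma'^{-2}}(Y)\ge0,\qquad Y^+\ge Y/\mu'.
\end{equation}
In {\rm(a)} and {\rm(b)} it depends only on the active mode. In {\rm(c)} it solves $\dot Y=\Ric_{\sigma,1/(4\gamma^2)}(Y)$, $Y^+=Y/\mu$, $Y(0)=Q^{-1}$.
\item With the mode index omitted, $x_k(0)=0$ and $x_k^+=x_k$, the controller is
\begin{equation}\label{ctrl}
\begin{aligned}
\dot x_k&=Ax_k+B_2u+L(Y)(y-C_2x_k)\\
&\quad+\gamma'^{-2}YC_1^T(C_1x_k+D_{12}u)-\Xi(R-Y)^{-1}x_k,\\
v=u&=F(R-Y)^{-1}x_k .
\end{aligned}
\end{equation}
\end{itemize}
\end{theorem}

Inequality \eqref{WY1} is strict. Thus, when $\lambda_0=0$, part (a) also gives feasibility at a small positive decay rate. The proof of the theorem occupies the next three subsections.

\subsection{An Inequality for Hankel Operators}

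\begin{lemma}\label{lem:hankel}
There is an absolute constant $c_1\ge1$ with the following property. Let $\cA\in\mathbb{R}^{n\times n}$ be Hurwitz with $\cA+\cA^T+\cB\cB^T\le0$, and put $T(t)=e^{\cA^Tt}$ for $t\ge0$. Suppose that $a\ge0$ and real matrices $E,\Lambda$ satisfy
\begin{equation}\label{dom}
\|E^TTq\|_2\le a\|\cB^TTq\|_1+\|\Lambda^TTq\|_2\qquad\text{for all }q\in\mathbb{R}^n .
\end{equation}
Then $\|E\|_F\le c_1(a\sqrt n+\|\Lambda\|_F)$.
\end{lemma}

\begin{proof}
Replacing $\cB$ by $(-\cA-\cA^T)^{1/2}$ preserves \eqref{dom}. Then
\begin{equation}\label{gram}
\int_0^\infty T\cB\cB^TT^Tdt=\int_0^\infty T^T\cB\cB^TT\,dt=I .
\end{equation}
We may assume $E\neq0$ and, by scaling $(E,a,\Lambda)$, that $\|E\|_F^2=n$. Define the causal functions
\[
h=E^TT\cB,\qquad k=\Lambda^TT\cB,\qquad\theta=\cB^TT\cB .
\]
By \eqref{gram}, $\|h\|_2^2=n$ and $\|k\|_2=\|\Lambda\|_F$.

For a real causal $n\times n$ function $d\in\cL_2$, put $(h\star d)(t)=\int_0^\infty h(t+r)d(r)dr$ for $t\in\mathbb{R}$. Its Fourier transform is $\hat h\check d$, where $\check d(\omega)=\hat d(-\omega)$. For $t\ge0$ it equals $E^TT(t)X$, where $X=\int_0^\infty T(r)\cB d(r)dr$. The same holds for $k$ and $\theta$, with $\Lambda$ and $\cB$ in place of $E$. Apply \eqref{dom} to the columns of $X$ and use Minkowski's inequality:
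\begin{equation}\label{dom2}
\|h\star d\|_{\cL_2(0,\infty)}\le a\|\theta\star d\|_{\cL_1(0,\infty)}+\|\hat k\check d\|_2 .
\end{equation}
By \eqref{gram} we also have $\|\theta\star d\|_{\cL_2(0,\infty)}=\|X\|_F\le\|d\|_2$.

\emph{Step 1: a weight of total mass $O(n)$.}
For $m\in\mathbb{Z}$, let $\phi_m$ be the continuous hat function that is supported on $[2^{m-1},2^{m+1}]$, equals one at $2^m$, and is affine on either side of $2^m$. Then $\sum_m\phi_m=1$ on $(0,\infty)$. Put $\theta_m=\phi_m\theta$. Let $b=2^{m-1}$, and let $\chi_1,\chi_2$ be the indicators of $[b/2,3b/2]$ and $[b,2b]$. Then
\[
\phi_m=b^{-1}\bigl(\chi_1*\chi_1+\tfrac12\chi_2*\chi_2\bigr),\qquad(\chi_l*\chi_l)\theta=(\chi_l\cB^TT)*(\chi_lT\cB),
\]
where the second identity is the semigroup property. Since $\|X_1X_2\|_*\le\frac12(\|X_1\|_F^2+\|X_2\|_F^2)$, Plancherel's theorem gives
\[
2^m\int\|\hat\theta_m\|_*\le\frac32\int_{b/2}^{2b}\bigl(\|\cB^TT\|_F^2+\|T\cB\|_F^2\bigr)dt .
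\]
Almost every $t>0$ lies in two of these intervals. Hence \eqref{gram} yields $\sum_m2^m\int\|\hat\theta_m\|_*\le6n$.

Put $\Sigma_h=\hat h^*\hat h$ and $\Sigma_k=n\hat k^*\hat k/\|\Lambda\|_F^2$, with $\Sigma_k=0$ if $\Lambda=0$. Define
\[
\Psi=\Bigl(\Sigma_h^2+\Sigma_k^2+\sum_m4^m\hat\theta_m^*\hat\theta_m\Bigr)^{1/2}.
\]
This function is bounded, because $h$, $k$ and $t\theta(t)$ are integrable, and $\Psi(-\omega)=\overline{\Psi(\omega)}$. Its trace is the nuclear norm of the block column with entries $\Sigma_h,\Sigma_k,2^m\hat\theta_m$. The triangle inequality gives
\begin{equation}\label{mass}
\int\tr\Psi\le8n .
\end{equation}
For every matrix $X$, each of $\|\Sigma_hX\|_F$, $\|\Sigma_kX\|_F$ and $2^m\|\hat\theta_mX\|_F$ is at most $\|\Psi X\|_F$.

Fix $j\in\mathbb{Z}$. For $t>2^j$ we have $\theta\star d=\sum_{m\ge j}\theta_m\star d$, and $\theta_m\star d$ vanishes for $t>2^{m+1}$. By the Cauchy--Schwarz inequality,
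\begin{equation}\label{carlson}
\begin{aligned}
\|\theta\star d\|_{\cL_1(0,\infty)}&\le2^{j/2}\|d\|_2+\sum_{m\ge j}2^{(m+1)/2}\|\hat\theta_m\check d\|_2\\
&\le2^{j/2}\|d\|_2+5\cdot2^{-j/2}\|\Psi\check d\|_2 .
\end{aligned}
\end{equation}

\emph{Step 2: two decompositions of the identity.}
Put $\eta_j=\bigl(2^j\int\ln\det(I+4^{-j}\Psi^2)\bigr)^{1/2}$. For $\psi\ge0$,
\[
\sum_j2^j\ln(1+4^{-j}\psi^2)\le2\int_0^\infty\ln(1+\psi^2/t^2)dt=2\pi\psi .
\]
So \eqref{mass} gives $\sum_j\eta_j^2\le16\pi n$. Lemma~\ref{lem:wiener} with $W=4^{-j}\Psi^2$ provides real causal $g_j$ with
\[
\|\hat g_j\|_2\le2^{-j/2}\eta_j,\qquad\|\Psi(I-\hat g_j)\|_2\le2^{j/2}\eta_j .
\]
Put $\alpha_j=\hat g_j-\hat g_{j+1}$ and $\rho_j=\eta_j+\sqrt2\,\eta_{j+1}$. Then
\begin{equation}\label{pieces}
\|\alpha_j\|_2\le2^{-j/2}\rho_j,\qquad\|\Psi\alpha_j\|_2\le2^{j/2}\rho_j,\qquad\sum_j\rho_j^2\le300n .
\end{equation}

We claim that $\sum_j\hat h\alpha_j=\hat h$ in $\cL_2$. The sum telescopes. As $j\to+\infty$, $\|\hat h\hat g_j\|_2\to0$ because $\hat h$ is bounded. Let $\Sigma^{(j)}$ be the part of $\Sigma_h$ with eigenvalues at most $2^j$. Then $\Sigma_h\le\Sigma^{(j)}+2^{-j}\Sigma_h^2$, so
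\[
\|\hat h(I-\hat g_j)\|_2^2\le2\int\tr\Sigma^{(j)}+3\eta_j^2 .
\]
This tends to zero as $j\to-\infty$, by dominated convergence, and the claim follows.

Now repeat the construction with the weight $\Psi(-\omega)$ and reflect the result. This gives functions $\beta_j=\check d_j$, with $d_j$ real and causal. They satisfy \eqref{pieces} with the same $\rho_j$, and $\sum_j\hat h\beta_j=\hat h$.

\emph{Step 3: pairing the decompositions.}
Put $a_{ij}=\langle\hat h\alpha_i,\hat h\beta_j\rangle$. It equals both $\langle\Sigma_h\alpha_i,\beta_j\rangle$ and $\langle\alpha_i,\Sigma_h\beta_j\rangle$, so \eqref{pieces} gives
\begin{equation}\label{off}
|a_{ij}|\le2^{-|i-j|/2}\rho_i\rho_j .
\end{equation}
Thus $\sum_{i,j}a_{ij}$ converges absolutely, and its sum is $\|h\|_2^2=n$.

For a second bound, note that $\|\hat h\alpha_i\|_2^2=\langle\Sigma_h\alpha_i,\alpha_i\rangle\le\rho_i^2$. In the same way, $\|\hat k\beta_j\|_2\le\rho_j\|\Lambda\|_F/\sqrt n$. The function $\hat h\alpha_i$ is the transform of a causal function, so $a_{ij}$ involves $h\star d_j$ only on $(0,\infty)$. By \eqref{dom2}, \eqref{carlson} and \eqref{pieces},
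\begin{equation}\label{diag}
|a_{ij}|\le\varepsilon\rho_i\rho_j,\qquad\varepsilon=6a+\|\Lambda\|_F/\sqrt n .
\end{equation}
Take the geometric mean of \eqref{off} and \eqref{diag}. Since $\sum_{l\in\mathbb{Z}}2^{-|l|/4}\le12$,
\[
n\le\sqrt\varepsilon\sum_{i,j}2^{-|i-j|/4}\rho_i\rho_j\le3600\,n\sqrt\varepsilon .
\]
Hence $\|E\|_F=\sqrt n\le3600^2(6a\sqrt n+\|\Lambda\|_F)$.
\end{proof}

\subsection{From Admissible Trajectories to Linear Feedback}

Let $\Omega\subset\mathbb{R}^n$ be compact, convex and symmetric, with nonempty interior. A trajectory of
\[
\dot x=Ax+Ew+Bv,\qquad z=Cx+Dv
\]
on $[0,\infty)$ is \emph{admissible} if $x(t)\in\Omega$ for all $t$, $|v_m(t)|\le1$ for all $m$ and almost all $t$, and $\|z\|_2\le1$. Put $c_2=3c_1$.

\begin{lemma}\label{lem:sf}
Let $(A,B)$ be stabilizable. Suppose that admissible trajectories exist
\begin{enumerate}
\item[(i)] from every point of $\Omega$, when $w=0$;
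\item[(ii)] from the origin, for every compactly supported $w$ with $\|w\|_2\le1$.
\end{enumerate}
Let $0<\delta\le1$ and $\kappa=c_2(\sqrt n+n\delta)$. Then there are $Z>0$ and $K$, with rows $K_m$, such that
\begin{gather*}
\He\{(A+BK)Z\}+EE^T+c_2^{-2}Z(C+DK)^T(C+DK)Z<0,\\
K_mZK_m^T\le\kappa^2,\qquad\delta\Omega\subset\cE(Z)\subset\kappa\Omega .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\mathcal K=\Omega\times[-1,1]^{n_u}$. It suffices to find $\mathcal W=\left[\begin{smallmatrix}Z&F^T\\F&U\end{smallmatrix}\right]\ge0$ at which the affine functions
\begin{gather*}
\xi^T\bigl(\He\{AZ+BF\}+EE^T\bigr)\xi+2\zeta^T(CZ+DF)\xi-c_2^2\|\zeta\|^2,\\
\delta^2(f^Tx)^2-f^TZf,\qquad\ell^T\mathcal W\ell-\kappa^2
\end{gather*}
are all negative. Here $(\xi,\zeta)$ and $f$ range over unit vectors, $x$ over $\Omega$, and $\ell$ over the polar of $\mathcal K$. Indeed, $Z>0$ and $K=FZ^{-1}$ then have the required properties.

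Suppose that no such $\mathcal W$ exists. The family of functions is compact. By the minimax theorem, some finite convex combination of them is nonnegative for all $\mathcal W\ge0$. Absorb the square roots of the weights into the vectors $\xi,\zeta,f,\ell$, and collect the terms as follows.

From the first group put $P=\sum\xi\xi^T$ and $b^2=\sum\|\zeta\|^2$. Since $\sum(\xi,\zeta)(\xi,\zeta)^T\ge0$, we have $\sum\xi\zeta^T=P\Lambda$ for some $\Lambda$ with $\tr(\Lambda^TP\Lambda)\le b^2$. The second group consists of pairs $(f_l,x_l)$, and $\Phi$ denotes the matrix with rows $f_l^T$. Let $a^2$ be the total weight of the third group, and let $[\Gamma_1\ \Gamma_2]$ have rows $\ell^T$. Then $\|\Gamma_1x+\Gamma_2v\|\le a$ on $\mathcal K$, and
\begin{equation}\label{normal}
\tr P+b^2+\|\Phi\|_F^2+a^2=1 .
\end{equation}
The constant part of the combination is nonnegative, and so is its linear part at $\mathcal W=(x,v)(x,v)^T$. With $z=Cx+Dv$, this means
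\begin{gather}
\tr(E^TPE)+\delta^2\sum_l(f_l^Tx_l)^2\ge\kappa^2a^2+c_2^2b^2,\label{const}\\
2x^TP(Ax+Bv+\Lambda z)-\|\Phi x\|^2+\|\Gamma_1x+\Gamma_2v\|^2\ge0 .\label{form}
\end{gather}
We shall deduce from \eqref{form} that
\begin{equation}\label{two}
\tr(E^TPE)\le c_1^2(a\sqrt n+b)^2,\qquad\sum_l(f_l^Tx_l)^2\le(2na+b)^2 .
\end{equation}

Replace $P$ by $P+\epsilon^2I$ and append the rows of $\sqrt\epsilon I$ to $[\Gamma_1\ \Gamma_2]$. For small $\epsilon>0$, this makes $P$ and the form \eqref{form} positive definite. It increases $a$ and $b$ by amounts that vanish with $\epsilon$. So it suffices to prove \eqref{two} in the definite case. We then choose coordinates in which $P=I$.

Let $v_*(x)$ minimize \eqref{form}, and define $\cB$ by $\cB^Tx=\Gamma_1x+\Gamma_2v_*(x)$. The first-order condition is $\cB\Gamma_2=-(B+\Lambda D)$. With $\cA=-(A+\Lambda C)-\cB\Gamma_1$ we obtain, for all $(x,v)$,
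\[
Ax+Bv+\Lambda z=-\cA x-\cB(\Gamma_1x+\Gamma_2v).
\]
Substituting $v=v_*(x)$ in \eqref{form} gives
\begin{equation}\label{diss}
\cA+\cA^T+\cB\cB^T+\Phi^T\Phi<0 .
\end{equation}
Along an admissible trajectory $x$ is bounded, so $e^{\cA t}x(t)\to0$. Therefore
\begin{equation}\label{repr}
x(0)=\int_0^\infty e^{\cA t}\bigl(\cB(\Gamma_1x+\Gamma_2v)+\Lambda z-Ew\bigr)dt .
\end{equation}
Use the trajectories in (ii), multiply \eqref{repr} by $q^T$, and maximize over $w$. This yields \eqref{dom}, and Lemma~\ref{lem:hankel} gives the first inequality in \eqref{two}.

For the second, use (i) with $x(0)=x_l$ and multiply \eqref{repr} by $f_l^T$. By Minkowski's inequality,
\[
\Bigl(\sum_l(f_l^Tx_l)^2\Bigr)^{1/2}\le a\|\Phi e^{\cA t}\cB\|_1+\|\Phi e^{\cA t}\Lambda\|_2 .
\]
By \eqref{diss}, both Gramians of $(\cA,\cB,\Phi)$ are at most $I$. So the last term is at most $b$. Also, as in the classical nuclear-norm estimate \cite{GCP},
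\[
\|\Phi e^{\cA t}\cB\|_1\le\|\Phi e^{\cA t/2}\|_2\,\|e^{\cA t/2}\cB\|_2\le2n .
\]
This proves \eqref{two}.

Return to the original multipliers. By \eqref{two}, the left side of \eqref{const} is at most
\[
(2c_1^2n+8n^2\delta^2)a^2+(2c_1^2+2)b^2 .
\]
These coefficients are strictly smaller than $\kappa^2$ and $c_2^2$, so $a=b=0$. Then \eqref{form} reads $2x^TP(Ax+Bv)\ge\|\Phi x\|^2$. Under a stabilizing feedback, $x^TPx$ is nondecreasing and tends to zero. Hence $P=0$ and then $\Phi=0$, which contradicts \eqref{normal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Rescale the signals so that $s=\gamma=\bar u_m=1$. In Steps 1--4, every signal is also multiplied by $\sqrt\varpi$. This removes the weight from Definition~\ref{def}, replaces $A_i$ by $\bar A_i$, and introduces the jump $x^+=x/\sqrt\mu$ at switches.

\emph{Step 1: the sets visited by the given controller.}
Let $\Omega_i$ be the closed convex hull of all points $\pm x(t)$ with $\sigma(t)=i$, over all closed-loop trajectories satisfying \eqref{budget}. It is compact and contains $\cE(Q^{-1})$.

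Any such trajectory can be continued from time $t$ with $w=0$ in mode $i$. By causality, this gives an admissible trajectory of $(\bar A_i,B_{2,i},C_{1,i},D_{12,i})$ from $x(t)$, relative to $\Omega_i$. The initial states of admissible trajectories form a convex symmetric set. This set is closed, by weak-$*$ compactness of the inputs. So (i) of Lemma~\ref{lem:sf} holds. Taking $\sigma\equiv i$ and $x(0)=0$ shows that (ii) holds with $E=B_{1,i}$. Finally, the continuation may switch to mode $j$ arbitrarily soon after $t$. Hence
\begin{equation}\label{nest}
\Omega_i\subset\sqrt\mu\,\Omega_j .
\end{equation}

\emph{Step 2: two filters.}
Call a trajectory \emph{silent} on $[0,t]$ if $v=0$ and $y=0$ there. Let $\nu^2=x(0)^TQx(0)+\int_0^t\|w\|^2$, and extend $w$ by zero. If $\nu=1$, run the closed loop with the data $\pm(x(0),w)$. By uniqueness, both runs have the same measurement and input on $[0,t]$ as the run with zero data. Half their difference is the silent trajectory. By homogeneity, every silent trajectory therefore satisfies
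\begin{equation}\label{silent}
x(t)\in\nu\,\Omega_{\sigma(t)},\qquad\int_0^t\|z\|^2\le\nu^2 .
\end{equation}

For $\epsilon=\pm\frac14$, let $Y_\pm$ solve $\dot Y=\Ric_{\sigma,\epsilon}(Y)$, $Y^+=Y/\mu$, $Y(0)=Q^{-1}$. These solutions are positive definite as long as they exist. We use their standard variational meaning \cite{BerR,NagK}. For any matrix $L_0$, and $L=L(Y)$,
\begin{equation}\label{square}
\begin{aligned}
\Ric_\epsilon(Y)={}&\He\{(\bar A-L_0C_2)Y\}+(B_1-L_0D_{21})(B_1-L_0D_{21})^T\\
&+\epsilon YC_1^TC_1Y-(L-L_0)(L-L_0)^T .
\end{aligned}
\end{equation}
Take $L_0=L$ and put $w_*=(B_1-LD_{21})^TY^{-1}x$. Along a silent trajectory,
\[
\tfrac{d}{dt}\,x^TY^{-1}x=\|w\|^2-\epsilon\|z\|^2-\|w-w_*\|^2,
\]
and $x^TY^{-1}x$ is unchanged at switches. The choice $w=w_*$ keeps $y=0$, because $D_{21}w_*=-C_2x$. Thus $x^TY(t)^{-1}x$ is the minimum of $\nu^2-\epsilon\int_0^t\|z\|^2$ over silent trajectories that end at $x$. By \eqref{silent}, this cost lies in $[\nu^2,\frac54\nu^2]$ for $\epsilon=-\frac14$, and is at least $\frac34\nu^2$ for $\epsilon=\frac14$. Consequently
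\begin{equation}\label{filters}
\cE(Y_-(t))\subset\Omega_{\sigma(t)},\qquad Y_+(t)\le\tfrac53Y_-(t).
\end{equation}
In particular, both solutions are bounded and exist for all time.

\emph{Step 3: construction of $R_i$ and $F_i$.}
Fix $\sigma\equiv i$ and omit the index. The equation for $Y_-$ is the Kalman filter equation with state matrix $\bar A-B_1D_{21}^TC_2$, noise matrix $B_1(I-D_{21}^TD_{21})$ and output matrix $\left[\begin{smallmatrix}C_2\\C_1/2\end{smallmatrix}\right]$. By (A1) and Lemma~\ref{lem:kalman}, $Y_-(t)$ converges to some $X\ge0$. With $L=L(X)$ and $J=[L\ \ \frac12XC_1^T]$, we have
\begin{equation}\label{are}
\He\{\bar AX\}+B_1B_1^T=JJ^T,\qquad\cE(X)\subset\Omega .
\end{equation}

We claim that (ii) of Lemma~\ref{lem:sf} also holds with $E=J/6$. Let $r=(r_1,r_2)$ be compactly supported, with $\|r\|_2\le1$. Let $q$ be the solution of
\[
\dot q=-\bar A^Tq+[C_2^T\ \ \tfrac12C_1^T](J^Tq-r)
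\]
that vanishes for large $t$. Put $e=Xq$ and $w=B_1^Tq-D_{21}^T(L^Tq-r_1)$. Substituting \eqref{are} gives
\[
\dot e=\bar Ae+B_1w-Jr,\qquad\tfrac{d}{dt}\,q^TXq=\|w\|^2+\|\tfrac12C_1e-r_2\|^2-\|r\|^2 .
\]
Integrating the second identity over $[t,\infty)$ shows that $e(t)\in\cE(X)\subset\Omega$, $\|w\|_2\le1$ and $\|C_1e\|_2\le4$.

By Step 1 there is an undisturbed admissible trajectory from $e(0)$, and an admissible trajectory from the origin driven by $B_1w$. Add them and subtract $e$. The result starts at the origin and solves $\dot x=\bar Ax+Jr+B_2v$. It satisfies $x\in3\Omega$, $|v_m|\le2$ and $\|z\|_2\le6$. Dividing by $6$ proves the claim.

Apply Lemma~\ref{lem:sf} with $E=J/6$. Use $\delta=n^{-1/2}$ for (a) and (b), and $\delta=1$ for (c). Put
\[
R^0=X+72Z,\qquad F^0=72KZ,\qquad G^0=72(C_1+D_{12}K)Z .
\]
Multiply the inequality of the lemma by $72$ and add \eqref{are}:
\[
\He\{\bar AR^0+B_2F^0\}+B_1B_1^T+JJ^T+(72c_2^2)^{-1}(G^0)^TG^0<0 .
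\]
Here $JJ^T\ge\frac14XC_1^TC_1X$ and $C_1R^0+D_{12}F^0=C_1X+G^0$. So $(R^0,F^0)$ satisfies \eqref{R1} with $\gamma'^2=144c_2^2$. Therefore $R=8R^0$ and $F=8F^0$ satisfy \eqref{R1} whenever $\gamma'^2\ge1152c_2^2$. Moreover,
\[
2F_mR^{-1}F_m^T\le1152\kappa^2,\qquad\delta\Omega\subset\cE(R)\subset27\kappa\Omega .
\]
By \eqref{nest}, $R_i\le(27\kappa/\delta)^2\mu R_j$. For both choices of $\delta$ we have $\kappa/\delta\le2c_2n$. Also, $\kappa=2c_2\sqrt n$ in (a) and (b), and $\kappa\le2c_2n$ in (c). This proves \eqref{R1}--\eqref{R2}, with $\mu'=c_0n^2\mu$, for a sufficiently large absolute constant $c_0$.

\emph{Step 4: construction of $Y$.}
In case (c), take $Y=Y_+$. Since $\Omega_i\subset\cE(Z_i)$, \eqref{filters} gives $Y\le\frac53Z_\sigma\le\frac12R_\sigma$. The other conditions in \eqref{Ycond} hold because $\gamma'\ge2$ and $\mu'\ge\mu$.

In cases (a) and (b), fix $\sigma\equiv i$ again. The map
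\[
\begin{aligned}
\mathcal S_\epsilon(S)=S\Ric_\epsilon(S^{-1})S={}&\He\{S(\bar A-B_1D_{21}^TC_2)\}-C_2^TC_2+\epsilon C_1^TC_1\\
&+SB_1(I-D_{21}^TD_{21})B_1^TS
\end{aligned}
\]
is jointly matrix-convex in $(S,\epsilon)$, and $S_+=Y_+^{-1}$ satisfies $\dot S_+=-\mathcal S_{1/4}(S_+)$. Since $R^0>X$, there is $t_0$ such that $Y_-(t)\le R^0$ for $t\ge t_0$. Let $\bar S$ be the average of $S_+$ over $[t_0,t_0+t_1]$. By \eqref{filters} and convexity,
\[
\bar S\ge\tfrac35(R^0)^{-1},\qquad\mathcal S_{1/4}(\bar S)\le S_+(t_0)/t_1 .
\]
By detectability and \eqref{square}, some $S^0>0$ has $\mathcal S_0(S^0)<0$. For large $t_1$, the matrix $S=\frac12(\bar S+S^0)$ then satisfies $\mathcal S_{1/8}(S)<0$. Put $Y_i=S^{-1}$. Then $Y_i\le\frac{10}3R^0\le\frac12R_i$ and $\Ric_{i,\gamma'^{-2}}(Y_i)<0$.

In case (b), this construction involves the same filter data for every mode. We may therefore choose $t_0,t_1,S^0$, and hence $Y_i$, independently of $i$. In case (a), carry out Steps 1--4 for each subsystem separately, which uses only constant signals. Then choose $\mu'$ so large that $2R_i\le\mu'R_j$ and $Y_i\le\mu'Y_j$ for all $i,j$. In both cases $Y=Y_\sigma$ satisfies \eqref{Ycond}, with $\Xi>0$.

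\emph{Step 5: the closed loop.}
The last step is the usual completion of squares behind output-feedback LMIs \cite{SGC}. Return to the unweighted signals and use the controller \eqref{ctrl}. Put
\[
V=x_k^T(R-Y)^{-1}x_k+(x-x_k)^TY^{-1}(x-x_k),
\]
$\xi=(R-Y)^{-1}x_k$ and $\zeta=Y^{-1}(x-x_k)-\xi$. Then $x=R\xi+Y\zeta$ and $u=F\xi$. Let $-\Xi_R$ denote the left side of \eqref{R1}, and let $L=L(Y)$. Expanding and using \eqref{square} gives
\begin{equation}\label{final}
\begin{aligned}
\dot V+\lambda_0V+\gamma'^{-2}\|z\|^2-\|w\|^2={}&-\xi^T\Xi_R\xi-\zeta^T\Xi\zeta\\
&-\|w-B_1^T\xi-(B_1-LD_{21})^T\zeta\|^2 .
\end{aligned}
\end{equation}
The only other term in the expansion is $2\zeta^T(\Ric_{\gamma'^{-2}}(Y)+\Xi-\dot Y)\xi$, which is zero.

Since $\frac12R\le R-Y\le R$, conditions \eqref{R2} and \eqref{Ycond} give
\[
V^+\le\mu'V,\qquad u_m^2\le\bar u_m^2V/s'^2 .
\]
Also $x^TR^{-1}x\le V$, by the Cauchy--Schwarz inequality. Multiply \eqref{final} by $e^{\lambda_0t}\mu'^{-N_\sigma(t,0)}$ and integrate. This shows that the controller attains $(\lambda_0,\mu',\gamma',s')$, with any initial weight that dominates all possible values of $Y(0)^{-1}$.

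In cases (a) and (b), the controller has the form \eqref{hybrid}, and the off-diagonal block of $P_i$ is $-Y_i^{-1}$. The right side of \eqref{final} is negative definite in $(x_{cl},w)$. Choose $H_i$ so that $H_ix_{cl}=u$. Then \eqref{WY2} holds, and the last term of \eqref{WY1} is $-2p^TU_i^{-1}p$. So \eqref{WY1} holds when $U_i$ is a small positive multiple of $I$. \qed

\begin{remark}
For a single subsystem, the controller \eqref{ctrl} never saturates when $V(0)+\|w\|_2^2\le s'^2$. Under switching with $\lambda_0>0$ and $\tau_a\ge\ln(\mu')/\lambda_0$, Step 5 gives $V(t)\le\mu'^{N_0}(V(0)+\|w\|_2^2)$. The guaranteed \emph{unweighted} disturbance level is then $s'\mu'^{-N_0/2}$. This is one reason why the bounds on $\mu'$ in {\rm(b)} and {\rm(c)} matter.
\end{remark}

\begin{remark}
If the state is measured, the conclusions for $\mu'$ and $s'$ in {\rm(b)} hold for arbitrary subsystems. Step 1 does not depend on what the causal controller measures. Lemma~\ref{lem:sf}, with $E=B_{1,i}$ and $\delta=n^{-1/2}$, gives gains $K_i$. The functions $x^TZ_i^{-1}x$ and \eqref{nest} then show that $v=K_\sigma x$ attains $(\lambda_0,c_0n^2\mu,c_0\gamma,s/(c_0\sqrt n))$.
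\end{remark}

\section{Illustrating Examples}\label{sec:ex}

This section shows that the order $\sqrt n$ in Theorem~\ref{thm:main}(a) is optimal, and that part (b) fails for general subsystems. We first extract necessary conditions from the LMIs.

\begin{lemma}\label{lem:nec}
If the LMIs are feasible at $(\lambda',\mu',\gamma',s')$ with $\lambda'\ge0$, there are $R_i,S_i>0$ and $F_i$ such that
\begin{gather}
\He\{A_iR_i+B_{2,i}F_i\}+B_{1,i}B_{1,i}^T<0,\qquad F_{i,m}R_i^{-1}F_{i,m}^T\le\bar u_m^2/s'^2,\label{nec1}\\
x^T(2S_iA_i+\lambda'S_i)x<0\ \text{ for }0\ne x\in\ker C_{2,i},\qquad S_j\le\mu'S_i .\label{nec2}
\end{gather}
\end{lemma}

\begin{proof}
Let $R_i$ and $S_i$ be the upper left blocks of $P_i^{-1}$ and $P_i$. Setting $x_{cl}=0$ and $w=0$ in \eqref{WY1} shows that $I-D_{k12,i}$ is nonsingular. So $p$ can always be chosen to make $u-p=H_ix_{cl}$. Make this choice with $x_{cl}=P_i^{-1}(\xi,0)$ and $w=B_{1,i}^T\xi$, and define $F_i\xi=H_ix_{cl}$. Then $V_i=\xi^TR_i\xi$ and $\dot V_i=2\xi^T\dot x$, which gives \eqref{nec1}. Taking $x_{cl}=(x,0)$, $w=0$ and $p=0$ gives \eqref{nec2}.
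\end{proof}

Both examples use the same competing controller. It applies $v=0$ on $[0,1)$. At each integer time $l\ge1$, it forms an estimate $\hat x_l$ from the data on $[l-1,l]$. On $[l,l+1)$ it applies an input that would steer $\hat x_l$ to zero.

Suppose that $\|\hat x_l-x(l)\|\le c\|w\|_{\cL_2(l-1,l)}$, and that the steering input and the steered trajectory are bounded by $c\|\hat x_l\|$. Suppose also that $B_{1,i}$ and the transition matrices over intervals of length at most one have operator norm at most $c$. Then $x(l+1)$ depends only on the estimation error and on $w$ over $[l,l+1]$. Hence
\begin{equation}\label{deadbeat}
\|x(t)\|+\|v(t)\|\le c'\bigl(\|w\|_{\cL_2(\max\{0,t-3\},\,t)}+\|x(0)\|\mathbf 1_{t<2}\bigr),
\end{equation}
where $c'$ depends only on $c$. Let $z=x$, $\bar u_m=1$ and $0\le\lambda_0\le1$. By \eqref{deadbeat}, the controller attains $(\lambda_0,1,\gamma,s)$ for some $\gamma,s>0$ that depend only on $c$.

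\begin{theorem}\label{thm:sharp}
There are absolute constants $\gamma_0,s_0>0$ with the following property. For every even $n$, there is a plant of order $n$, with one subsystem and one input, that satisfies {\rm(A1)--(A2)} and on which a causal controller attains $(0,1,\gamma_0,s_0)$. On this plant, $s'\le n^{-1/2}$ whenever the LMIs are feasible at $(\lambda',\mu',\gamma',s')$ with $\lambda'\ge0$. The same bound holds whenever a linear causal controller attains $(0,1,\gamma',s')$.
\end{theorem}

\begin{proof}
Let $A=I+\Theta$, where $\Theta$ is block diagonal with blocks $2\pi4^l\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $l=1,\dots,n/2$. Let $b=(1,0,\dots,1,0)^T$, $\bar u=1$ and
\[
\dot x=Ax+w_1+bv,\qquad z=x,\qquad y=x+w_2 .
\]
For $q\in\mathbb{R}^n$, the function $f(t)=q^Te^{-\Theta t}b$ is a sum of sinusoids whose squared amplitudes add up to $\|q\|^2$. Four numbers of the form $\pm4^l$ sum to zero only if they cancel in pairs. Hence
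\[
\int_0^1f^2dt=\tfrac12\|q\|^2,\qquad\int_0^1f^4dt\le\tfrac34\|q\|^4 .
\]
H\"older's inequality gives $\int_0^1|f|dt\ge\|q\|/\sqrt6$. So the compact convex set $\{\int_0^1e^{-At}bv\,dt:|v|\le1\}$ has support function at least $\|q\|/7$. Every state $x$ can thus be steered to zero in unit time with $|v|\le7\|x\|$. By the identity for $\int f^2$, the steered trajectory is bounded by an absolute multiple of $\|x\|$.

To form $\hat x_l$, propagate $y(t)$ from time $t$ to time $l$ under the known input, and average over $t\in[l-1,l]$. Since $e^{At}$ has operator norm $e^t$, the error is at most $2e\|w\|_{\cL_2(l-1,l)}$. Thus \eqref{deadbeat} holds with an absolute constant. This proves the first assertion.

For the second, let $P^{-1}=\int_0^\infty e^{-At}bb^Te^{-A^Tt}dt$. Since $f$ has period one, $0<P^{-1}\le I$. So $\tr P\ge n$, and $\He\{PA\}=Pbb^TP$. Multiply the first inequality of \eqref{nec1} by $P$ and take the trace:
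\[
n\le\tr P<-b^TPRPb-2FPb\le FR^{-1}F^T\le s'^{-2}.
\]

Finally, let a linear causal controller attain $(0,1,\gamma',s')$, and take $x(0)=0$ and $w_2=0$. The bounded maps from $w_1$ to $v$ and $x$ have causal kernels $\mathcal V(t,r)$ and $\mathcal X(t,r)$. They satisfy $\int\|\mathcal V(t,r)\|^2dr\le s'^{-2}$ for almost all $t$, and $\sup_t\int\|\mathcal X(t,r)\|_F^2dr<\infty$. For almost every $r$, $\mathcal X(\cdot,r)$ is the undisturbed response to $\mathcal V(\cdot,r)$ from $\mathcal X(r,r)=I$. Along undisturbed trajectories, $\frac{d}{dt}x^TPx=(b^TPx+v)^2-v^2\ge-v^2$. Hence
\[
\tr P\le\tr\bigl(\mathcal X(t,r)^TP\mathcal X(t,r)\bigr)+\int_r^t\|\mathcal V(\tau,r)\|^2d\tau .
\]
Integrate over $r\in[0,t]$, divide by $t$, and let $t\to\infty$. This gives $n\le s'^{-2}$.
\end{proof}

\begin{theorem}\label{thm:obs}
For every $\varrho>1$, there is a plant with $n=3$ and two subsystems that satisfies {\rm(A1)--(A2)} for $\lambda_0=1$ and has the following properties. A causal controller attains $(1,1,\gamma,s)$ for some $\gamma,s>0$. The LMIs are feasible at $(\lambda',\mu',\gamma',s')$ with $\lambda'>0$ only if $\lambda'<2$ and $\mu'>\varrho^2$.
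\end{theorem}

\begin{proof}
Take $\bar u_m=1$ and, in mode $i$,
\[
\dot x=A_ix+v,\qquad z=x,\qquad y=x_i+w,\qquad A_1=A_2^T=\begin{bmatrix}\varrho&1&0\\0&\varrho&0\\0&0&-1\end{bmatrix}.
\]
The third state decays fast enough without control, so the controller acts only on $x'=(x_1,x_2)$. If $\Phi_\sigma$ is the transition matrix of these two states, the causal input $-\Phi_\sigma(t,l)\hat x_l$ steers $\hat x_l$ to zero in unit time.

To check uniform observability, let $v=0$ and $w=0$, and remove the common factor $e^{\varrho t}$. In both modes,
\[
\tfrac{d}{dt}(x_1x_2)=\|x'\|^2-y^2,\qquad|x_1x_2|\le|y|\,\|x'\| .
\]
Multiply the identity by $t(1-t)$ and integrate by parts:
\[
\int_0^1t(1-t)\|x'\|^2dt\le2\int_0^1|y|\,\|x'\|dt .
\]
On $[0,1]$, $\|x'(t)\|$ stays within a factor $e$ of $\|x'(0)\|$. Hence $\|y\|_{\cL_2(0,1)}\ge\|x'(0)\|/(12e^3)$ for every $\sigma$. The least-squares estimate therefore has the error bound required for \eqref{deadbeat}, with a constant depending only on $\varrho$. This proves the first assertion.

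Now apply \eqref{nec2} to the coordinate vectors. The third gives $\lambda'<2$. The second, in mode 1, gives $|(S_1)_{12}|>\varrho(S_1)_{22}$. Since $S_1>0$, this implies $(S_1)_{11}>\varrho^2(S_1)_{22}$. Likewise $(S_2)_{22}>\varrho^2(S_2)_{11}$. Multiply these two inequalities, and use $(S_1)_{11}\le\mu'(S_2)_{11}$ and $(S_2)_{22}\le\mu'(S_1)_{22}$. This gives $\mu'>\varrho^2$.
\end{proof}

For this plant, the dwell-time bound $\ln(\mu')/\lambda'$ given by the LMIs always exceeds $\ln\varrho$. The controller of Theorem~\ref{thm:main}(c) gives the bound $\ln(9c_0)$, whatever the value of $\varrho$.

\section{Conclusions}\label{sec:con}

Under (A1)--(A2), and with the dwell-time parameters left free, the hybrid saturation LMIs come within a constant of every causal controller in $\cL_2$ gain and within order $\sqrt n$ in disturbance level. The order $\sqrt n$ cannot be improved. For a single subsystem, it is the exact worst-case order of the advantage of nonlinear over linear output feedback. Under the weighted specification, the jump factor grows by at most order $n^2$ if only the actuators switch or the state is measured. For general plants, a Riccati observer achieves the same jump factor at a disturbance level of order $s/n$.

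The constant $c_0$ given by the proof is very large, so the results identify orders of growth and are not numerical design margins. We do not know whether the factor $n$ in Theorem~\ref{thm:main}(c) can be reduced to $\sqrt n$. We have also not compared linear and nonlinear controllers on one fixed ADT class with no loss in dwell time.

\end{document}
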